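\documentclass[a4paper,12pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{indentfirst}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E\,}
\newcommand{\Fi}{\mathbf\Phi}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand*{\norm}[1]{\left\lVert{#1}\right\rVert}

\begin{document}

\begin{center}
\Large
\textbf{A short proof of stable reconstruction\\ of quaternion signals from real measurements}
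\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{abstract}
Bade\'nska and B{\l}aszczyk proved that $\ell_1$ minimization stably reconstructs a quaternion signal from noisy real measurements when the restricted isometry constant satisfies $\delta_{2s}<\frac13$. We give a short proof of their theorem, with smaller constants. The proof averages the restricted isometry inequalities over two random sparse vectors. It needs no sorting of the error vector, no decomposition into blocks and no polarization identity.
\end{abstract}

\section{Introduction}

In compressed sensing one observes $\y=\Fi\x+\e$, where the signal $\x$ is close to a sparse vector, the matrix $\Fi$ has few rows and the noise satisfies $\norm{\e}_2\leq\eta$. The signal is estimated by a solution $\x^{\#}$ of the convex problem
$$ \min\norm{\z}_1 \quad\text{subject to}\quad \norm{\Fi\z-\y}_2\leq\eta. $$
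The error $\h=\x^{\#}-\x$ can be controlled by means of the restricted isometry property (RIP) of Cand\`es and Tao~\cite{ct}. For quaternion signals and real matrices with $\delta_{2s}<\frac13$ this was done by Bade\'nska and B{\l}aszczyk \cite[Theorem~4.1]{bb1}.

Their proof follows Cand\`es~\cite{c}. One sorts the coordinates of $\h$, cuts them into blocks of length $s$ and compares each block with the preceding one. A lemma proved by polarization shows that $\Fi$ maps different blocks to almost orthogonal vectors. The head and the tail of $\h$ are then estimated separately. The extension to quaternion matrices with $\delta_{2s}<\sqrt2-1$ in~\cite{bb2} has the same plan. Sorted blocks and almost orthogonality are also the basis of the short textbook proof of exact recovery for $\delta_{2s}<\frac13$ (see \cite[Theorem~6.9]{fr} or \cite[Section~15.3]{bss}). Cai and Zhang~\cite{cz} reach the sharp condition $\delta_{2s}<1/\sqrt2$ by replacing the blocks with an inductively constructed convex combination of sparse vectors. See~\cite{cl} for the block-sparse version of their result.

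Here all these steps are replaced with one inequality. For every vector $\h$ and every set $T$ of at most $s$ indices,
\begin{equation}\label{intro}
(1-\delta_{2s})\norm{\h}_2^2\leq\norm{\Fi\h}_2^2+\frac{2\delta_{2s}}{s}\norm{\h_{T^c}}_1^2 .
\end{equation}
It bounds the whole error at once, and the hypothesis $\delta_{2s}<\frac13$ enters as the condition $2\delta_{2s}<1-\delta_{2s}$ on its coefficients.

We prove \eqref{intro} by Maurey's empirical method~\cite{p}. The idea of averaging a quadratic inequality over Maurey's random sparse vector comes from Oliveira's transfer principle \cite[Lemma~5.1]{o}, and it was applied to $\ell_1$ minimization by Lecu\'e and Mendelson \cite[Lemma~2.7]{lm}. These are the closest earlier arguments. They sample the whole vector and give, for real signals, a version of \eqref{intro} whose last term is $\frac{2\delta_{2s}}{2s-1}\norm{\h}_1^2$. Used in Section~4, that version would require $\delta_{2s}<\frac{2s-1}{10s-1}<\frac15$. We make two changes. First, we leave $\h_T$ intact and sample only the remainder; sparsifying the tail alone is a device found in \cite[Section~2]{rz} and~\cite{cz}. Second, we bound the variance term by applying the RIP to the difference of two samples. This gives \eqref{intro} for all $s\geq1$, with no correction terms. We have not found this inequality, or the resulting proof, in the literature.

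Section~2 fixes the notation and Section~3 contains the proof of~\eqref{intro}. In Section~4 we deduce the main theorem of~\cite{bb1}, and in Section~5 its corollary for noiseless data. The proofs do not rely on any of the cited results.

\section{Algebra of quaternions}

Let $\HH$ be the algebra of quaternions $q=q_0+q_1\mathbf i+q_2\mathbf j+q_3\mathbf k$, $q_r\in\R$, with the norm $|q|=(q_0^2+q_1^2+q_2^2+q_3^2)^{1/2}$. For $\z\in\HH^n$ put
$$ \norm{\z}_1=\sum_{i=1}^n|z_i|, \qquad \norm{\z}_2=\Big(\sum_{i=1}^n|z_i|^2\Big)^{1/2}. $$
A vector is $s$-sparse if at most $s$ of its coordinates are nonzero. For $T\subset\{1,\ldots,n\}$, the vector $\z_T$ agrees with $\z$ on $T$ and vanishes on the complement $T^c$. A best $s$-sparse approximation $\x|_s$ of $\x$ is obtained by keeping $s$ coordinates of largest norm.

We treat $\HH^n$ as the Euclidean space $\R^{4n}$. Let $Q$ be a real quadratic form on this space, not necessarily positive. If $\w_1,\ldots,\w_k$ are independent random vectors with mean zero and finitely many values, then for any fixed $\h\in\HH^n$ and $t_1,\ldots,t_k\in\R$,
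\begin{equation}\label{var}
\E Q\Big(\h+\sum_{j=1}^k t_j\w_j\Big)=Q(\h)+\sum_{j=1}^k t_j^2\,\E Q(\w_j),
\end{equation}
because every mixed term in the expansion has mean zero.

\section{Restricted Isometry Property}

\begin{definition}
A matrix $\Fi\in\R^{m\times n}$ has the $k$-restricted isometry property with a constant $\delta\geq0$ if every $k$-sparse $\z\in\R^n$ satisfies
\begin{equation}\label{rip}
(1-\delta)\norm{\z}_2^2\leq\norm{\Fi\z}_2^2\leq(1+\delta)\norm{\z}_2^2 .
\end{equation}
The least such $\delta$ is denoted by $\delta_k$.
\end{definition}

As noted in~\cite{bb1}, \eqref{rip} then holds for $k$-sparse $\z\in\HH^n$ too. Indeed, the four real components of $\z$ are $k$-sparse and $\Fi$ acts on each of them separately, so it suffices to add the four inequalities.

\begin{lemma}\label{key}
Let $\Fi\in\R^{m\times n}$ have the $2s$-restricted isometry property with a constant $\delta$. Then for every $\h\in\HH^n$ and every set $T$ of at most $s$ indices,
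$$ (1-\delta)\norm{\h}_2^2\leq\norm{\Fi\h}_2^2+\frac{2\delta}{s}\norm{\h_{T^c}}_1^2 . $$
\end{lemma}

\begin{proof}
Put $Q(\z)=\norm{\Fi\z}_2^2-(1-\delta)\norm{\z}_2^2$ and $L=\norm{\h_{T^c}}_1$. The RIP says that
$$ 0\leq Q(\z)\leq2\delta\norm{\z}_2^2 \quad\text{for all $2s$-sparse }\z\in\HH^n, $$
and we have to show that $Q(\h)\geq-2\delta L^2/s$. If $L=0$, then $\h$ is $s$-sparse and we are done.

Otherwise draw an index $i\in T^c$ with probability $|h_i|/L$ and put $\vv=\frac{L}{|h_i|}\h_{\{i\}}$. This random vector is $1$-sparse, has norm $L$ and has mean $\h_{T^c}$. Let $\vv_1,\vv_2,\ldots$ be independent copies of $\vv$. The vectors $\w_j=\vv_j-\h_{T^c}$ have mean zero and
$$ \E\norm{\w_j}_2^2=L^2-\norm{\h_{T^c}}_2^2\leq L^2. $$

The vector $\h+\frac1s\sum_{j=1}^s\w_j=\h_T+\frac1s\sum_{j=1}^s\vv_j$ is $2s$-sparse, so by \eqref{var},
$$ 0\leq\E Q\Big(\h+\frac1s\sum_{j=1}^s\w_j\Big)=Q(\h)+\frac1s\,\E Q(\w_1). $$
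The vector $\w_1-\w_2=\vv_1-\vv_2$ is $2$-sparse, so by \eqref{var} for $Q$ and for $\norm{\cdot}_2^2$,
$$ \E Q(\w_1)=\tfrac12\,\E Q(\w_1-\w_2)\leq\delta\,\E\norm{\w_1-\w_2}_2^2=2\delta\,\E\norm{\w_1}_2^2\leq2\delta L^2 . $$
The last two displays give the claim.
\end{proof}

\section{Stable reconstruction from noisy data}

Inequality \eqref{original} below is \cite[Theorem~4.1]{bb1}, with the same hypotheses and constants. We obtain it from the stronger estimate \eqref{better}.

\begin{theorem}\label{main}
Let $\Fi\in\R^{m\times n}$ have the $2s$-restricted isometry property with a constant $\delta<\frac13$. Let $\x\in\HH^n$ and $\y=\Fi\x+\e$, where $\e\in\HH^m$ and $\norm{\e}_2\leq\eta$. Then every solution $\x^{\#}$ of
\begin{equation}\label{problem}
\min_{\z\in\HH^n}\norm{\z}_1 \quad\text{subject to}\quad \norm{\Fi\z-\y}_2\leq\eta
\end{equation}
obeys
\begin{equation}\label{better}
\norm{\x^{\#}-\x}_2\leq\frac{2}{\sqrt{1-\delta}-\sqrt{2\delta}}\left(\sqrt{\frac{2\delta}{s}}\,\norm{\x-\x|_s}_1+\eta\right).
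\end{equation}
In particular,
\begin{equation}\label{original}
\norm{\x^{\#}-\x}_2\leq\frac{C_0}{\sqrt s}\norm{\x-\x|_s}_1+C_1\eta,
\qquad C_0=\frac{2(1+\delta)}{1-3\delta},\quad C_1=\frac{4\sqrt{1+\delta}}{1-3\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\h=\x^{\#}-\x$, let $T$ be the support of $\x|_s$ and let $\sigma=\norm{\x_{T^c}}_1=\norm{\x-\x|_s}_1$. We begin with the two usual consequences of \eqref{problem}, as in~\cite{c}. Both $\x$ and $\x^{\#}$ are feasible, so $\norm{\Fi\h}_2\leq2\eta$. By minimality,
$$ \norm{\x_T}_1+\sigma=\norm{\x}_1\geq\norm{\x+\h}_1\geq\norm{\x_T}_1-\norm{\h_T}_1+\norm{\h_{T^c}}_1-\sigma, $$
and so, by the Cauchy--Schwarz inequality,
\begin{equation}\label{cone}
\norm{\h_{T^c}}_1\leq\norm{\h_T}_1+2\sigma\leq\sqrt s\,\norm{\h}_2+2\sigma .
\end{equation}

Put $a=\sqrt{1-\delta}$ and $b=\sqrt{2\delta}$. Since $\delta<\frac13$, we have $b<a\leq1$. Taking square roots in Lemma~\ref{key} and using \eqref{cone}, we get
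$$ a\norm{\h}_2\leq\norm{\Fi\h}_2+\frac{b}{\sqrt s}\norm{\h_{T^c}}_1\leq2\eta+b\norm{\h}_2+\frac{2b\sigma}{\sqrt s}, $$
which rearranges to \eqref{better}. Finally, \eqref{original} follows from
$$ \frac{2b}{a-b}=\frac{2(ab+b^2)}{1-3\delta}\leq\frac{2(a^2+b^2)}{1-3\delta}=C_0,
\qquad \frac{2}{a-b}=\frac{2(a+b)}{1-3\delta}\leq\frac{4}{1-3\delta}\leq C_1 . $$
\end{proof}

The proof uses the upper inequality in \eqref{rip} only for $2$-sparse vectors. It also applies without change to a matrix $\Fi\in\HH^{m\times n}$ that satisfies \eqref{rip} for all $2s$-sparse quaternion vectors, since $Q$ is still a real quadratic form.

\section{Stable reconstruction from noiseless data}

For exact measurements, \cite[Corollary~5.1]{bb1} also bounds the $\ell_1$ norm of the error. That bound follows from Lemma~\ref{key} as well.

\begin{corollary}
Under the assumptions of Theorem~\ref{main} with $\eta=0$,
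$$ \norm{\x^{\#}-\x}_1\leq C_0\norm{\x-\x|_s}_1 \qquad\text{and}\qquad \norm{\x^{\#}-\x}_2\leq\frac{C_0}{\sqrt s}\norm{\x-\x|_s}_1 . $$
Thus $\x^{\#}=\x$ whenever $\x$ is $s$-sparse.
\end{corollary}

\begin{proof}
The second inequality is a case of \eqref{original}. For the first, let $\h$, $T$ and $\sigma$ be as above; now $\Fi\h=0$. If $\delta=0$, then $\h=0$ by \eqref{better}. Otherwise put $\beta=\frac{2\delta}{1-\delta}\in(0,1)$, so that $1+\beta=\frac{1+\delta}{1-\delta}$. The vector $\g=\h_T+\beta\h$ satisfies
$$ \g_T=(1+\beta)\h_T,\qquad \g_{T^c}=\beta\h_{T^c},\qquad \norm{\Fi\g}_2^2=\norm{\Fi\h_T}_2^2\leq(1+\delta)\norm{\h_T}_2^2 . $$
Applying Lemma~\ref{key} to $\g$ and dividing by $1-\delta$, we obtain
$$ (1+\beta)^2\norm{\h_T}_2^2\leq\norm{\g}_2^2\leq(1+\beta)\norm{\h_T}_2^2+\frac{\beta^3}{s}\norm{\h_{T^c}}_1^2 . $$
Hence $(1+\beta)s\norm{\h_T}_2^2\leq\beta^2\norm{\h_{T^c}}_1^2$, and so $\norm{\h_T}_1\leq\sqrt s\norm{\h_T}_2\leq\beta\norm{\h_{T^c}}_1$. The first inequality in \eqref{cone} now gives $\norm{\h_{T^c}}_1\leq\frac{2\sigma}{1-\beta}$. Therefore
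$$ \norm{\h}_1\leq(1+\beta)\norm{\h_{T^c}}_1\leq2\,\frac{1+\beta}{1-\beta}\,\sigma=C_0\,\sigma . $$
\end{proof}

A numerical experiment led the authors of~\cite{bb1} to suspect that their constant $C_0$, which is never below $2$, could be reduced. The corresponding constant in \eqref{better} is below $2$ for $\delta<\frac19$ and tends to $0$ with $\delta$. We claim no new range of $\delta$: the longer arguments of \cite{bb2,cz,cl} already go beyond $\frac13$.

\end{document}
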